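# Probability Elicitation with a Finite Die

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal elicits the probability of an event from an agent whose attitude toward risk she does not know. Her only source of randomness is one roll of a fair $r$-sided die. I determine how many intervals of beliefs she can distinguish under exact incentive compatibility. Lotteries over two fixed prizes, the standard method, distinguish order $r^{2/3}$ intervals. With any number of prizes, and truthfulness for all first order stochastically monotone preferences, the maximum is asymptotic to $\frac{2\sqrt3}{\pi}\,r\sqrt{\log r}$. If the agent is also known to be risk averse, the maximum with $k$ prizes has order $r^{2-2(2/3)^{k-1}}$, and with any number of prizes it has order $r^2$. For both classes of preferences and every number of prizes, I also find, up to a constant factor, the smallest die that locates every belief to within $1/n$.

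## 1 Introduction

A principal who wants an honest probability from an agent with unknown risk preferences has to randomize. Lambert (2011) shows that deterministic payments reveal at most whether the event is more likely than its complement. Lotteries with freely chosen odds reveal the probability exactly. In practice, the odds come from an urn, a few dice, or a table of whole percentages. This paper asks how much can be learned with a given finite amount of randomness.

The question also bears on the use of Lambert's characterization. He shows that the incentive compatible compensation structures correspond to families of proper scoring rules, with one rule for each payoff level. The familiar mechanisms need only one such rule, which sets the chance of winning the larger of two fixed prizes (Roth and Malouf, 1979; Allen, 1987; Karni, 2009; Hossain and Okui, 2013). Since those mechanisms already elicit the exact probability, the other structures appear to reveal nothing more. Neither does the knowledge that the agent is risk averse.

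With a finite die, both matter. An incentive compatible structure then divides beliefs into finitely many intervals, and the results of this paper are as follows. The first row holds for either class of preferences. Entries are orders of magnitude, except for the one asymptotic equivalence.

| Prizes and preferences | Most intervals with $r$ faces | Fewest faces for accuracy $1/n$ |
|---|---|---|
| Two prizes | $r^{2/3}$ | $n^{3/2}$ |
| Any number of prizes, arbitrary risk attitude | $\sim\frac{2\sqrt3}{\pi}r\sqrt{\log r}$ | $n\sqrt{\log n}$ |
| Three prizes, risk aversion | $r^{10/9}$ | $n$ |
| Any number of prizes, risk aversion | $r^2$ | $n$ |

Measure information by the logarithm of the number of intervals. In the limit, a coin toss buys two thirds of a bit with lottery tickets, one bit with general compensation structures, and two bits when the agent is known to be risk averse.

Apart from Lambert (2011), the closest work is Wilson and Vespa (2018), who implement a two-prize rule on an evenly spaced grid of reports with a pair of dice. Liu and Saona (2026) show that deterministic payments remain just as limited when the agent has exponential utility with an unknown coefficient. In peer prediction, Zhang et al. (2025) use scores with more than two values to improve sensitivity to effort while preserving stochastic dominance. I know of no earlier bounds for general compensation structures under a limit on randomness.

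Two ingredients come from elsewhere. The two-prize problem amounts to counting the edges of a convex lattice polygon, and its exponent $2/3$ is that of Jarník (1926); see also Acketa and Žunić (1995). The accuracy results rely on least denominators of fractions in short intervals, a subject that goes back to Kruyswijk and Meijer (1977); see Balazard and Martin (2023) and Marklof (2023). The new difficulty is that the scoring rules at different payoff levels must share the same die.

Section 2 sets up the model and reduces it to a problem about moving counters. Section 3 states the main results. Section 4 compares them with the methods in common use. The proofs are in the Appendix.

## 2 Setup

### 2.1 Compensation Structures

The model is that of Lambert (2011). The agent assigns probability $p$ to an event $E$ and makes a report $p'\in[0,1]$. A *compensation structure* specifies a distribution function $F(\cdot\mid p',\omega)$ of monetary payoffs for each report and each state $\omega\in\{E,E^c\}$. The agent evaluates a report by the compound distribution
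$$G_p^{p'}=pF(\cdot\mid p',E)+(1-p)F(\cdot\mid p',E^c).$$
The structure is *first order incentive compatible* if
$$G_p^p(x)\le G_p^{p'}(x)\qquad\text{for all }x,p,p'.$$
It is *second order incentive compatible* if
$$\int_{-\infty}^xG_p^p\le\int_{-\infty}^xG_p^{p'}\qquad\text{for all }x,p,p'.$$

These are the conditions in Lambert's Theorems 1 and 2. The first says that truth is optimal for every agent who respects first order stochastic dominance. The second, which is weaker, says the same for every agent who respects second order dominance, that is, who prefers more money and less risk.

A structure is *$r$-sided* if every $F(\cdot\mid p',\omega)$ is uniform on a list of $r$ amounts, with repetitions allowed. This covers one roll of a fair die, one draw from an urn of $r$ balls, and, for $r=2^t$, any procedure that uses at most $t$ fair coin tosses. It excludes procedures that may reroll without bound. The *prizes* are all the amounts that can be paid, over all reports and both states.

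I write $f\lesssim g$ if $f\le Ag$ for an absolute constant $A$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Logarithms are natural unless a base is shown. The denominator of a fraction $c$ in lowest terms is $q(c)$. For $c\in(0,1)$, define coprime positive integers $a(c),b(c)$ by
$$c=\frac{b(c)}{a(c)+b(c)},\qquad q(c)=a(c)+b(c).$$

### 2.2 Cutoffs and Cells

**Lemma 1** *For an $r$-sided, second order incentive compatible structure, there is a smallest finite set $C\subset(0,1)$ such that the structure is constant on each component of $(0,1)\setminus C$. Every $c\in C$ is rational, with $a(c),b(c)\le r$.*

I call the points of $C$ *cutoffs* and the components *cells*. An agent in the relevant class whose belief lies in a cell strictly prefers that cell to all others (see the proof of Lemma 2). The cells are thus what the principal learns with strict incentives.

Let $N_1(r,k)$ be the largest number of cells of an $r$-sided, first order incentive compatible structure with at most $k$ prizes. Let $R_1(n,k)$ be the least $r$ for which such a structure has all its cells of length at most $1/n$. Define $N_2$ and $R_2$ in the same way for second order incentive compatibility. The value $k=\infty$ means that the number of prizes is unrestricted.

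### 2.3 Schedules

Arrange prizes $z_0<\dots<z_m$ in a row, with *gate* $j$ between $z_{j-1}$ and $z_j$. For each face of the die, put a red counter on the prize it pays in state $E$ and a blue counter on the prize it pays in state $E^c$. As the report increases past a cutoff $c$, the counters move. It turns out that $\nu_j(c)a(c)$ red counters go up through gate $j$ and $\nu_j(c)b(c)$ blue counters come down, for some integer $\nu_j(c)$.

A *schedule* with $m$ gates is a family of integer vectors $\nu(c)=(\nu_1(c),\dots,\nu_m(c))$, indexed by the rationals in $(0,1)$, of which finitely many are nonzero. Its cutoffs are the $c$ with $\nu(c)\ne0$. It is *nonnegative* if all its entries are. It is *lexicographic* if, at each cutoff, the first nonzero entry is positive. Put
$$X_j(p)=\sum_{c<p}\nu_j(c)a(c),\qquad Y_j(p)=\sum_{c<p}\nu_j(c)b(c),\qquad D_j=X_j+Y_j,$$
with all three equal to zero for $j=0$ and $j=m+1$. The *red demand* and the *blue demand* are, respectively,
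$$\sum_{j=0}^m\max_{p\in[0,1]}\big(X_{j+1}(p)-X_j(p)\big)\qquad\text{and}\qquad\sum_{j=0}^m\max_{p\in[0,1]}\big(Y_j(p)-Y_{j+1}(p)\big).$$
They are the numbers of counters needed to carry out the schedule.

**Lemma 2** *A set $C$ is the set of cutoffs of an $r$-sided, first order (resp. second order) incentive compatible structure with at most $k$ prizes if and only if it is the set of cutoffs of a nonnegative (resp. lexicographic) schedule with at most $k-1$ gates and both demands at most $r$.*

## 3 What a Die Can Elicit

### 3.1 The Number of Cells

**Theorem 1** *The cutoffs of every $r$-sided, first order incentive compatible structure satisfy*
$$\sum_{c\in C}a(c)\,b(c)\le r^2.\tag{1}$$
*As $r\to\infty$,*
$$N_1(r,\infty)=\Big(\frac{2\sqrt3}{\pi}+o(1)\Big)\,r\sqrt{\log r}.$$

Inequality (1) is a budget constraint. Asking whether the odds against $E$ are below $a:b$ costs $ab$, and the principal has $r^2$ to spend. The reason is that there are $r^2$ pairs of a red and a blue counter, each pair changes order at most once, and the question uses up at least $ab$ such changes.

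The second statement says that the principal can ask asymptotically as many questions as this budget allows. This is the harder part, because the counters exchanged at a cutoff must first be gathered on the same prizes. Almost none of the budget can be spent on gathering them.

**Theorem 2** *Uniformly over $r\ge1$ and $2\le k\le\infty$,*
$$N_2(r,k)\asymp r^{\,2-2(2/3)^{k-1}}.$$

For large $r$, three prizes therefore yield more cells with a risk-averse agent than any number of prizes with an agent of arbitrary risk attitude. With $O(\log\log r)$ prizes, the principal can use a constant fraction of all the cutoffs that Lemma 1 permits. Risk aversion lets her run an upper gate backward whenever a lower gate runs forward, so the same counters can be used repeatedly.

### 3.2 Accuracy

The cutoffs constructed for Theorem 1 cluster near $0$ and $1$. A principal may instead want all the cells to be short.

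**Theorem 3** *Uniformly over $n\ge2$ and $2\le k\le\infty$,*
$$R_1(n,k)\asymp\frac{n^{3/2}}{k}+n\sqrt{\log n}.$$

Prizes and faces are substitutes. The size of the die falls in inverse proportion to the number of prizes, until there are about $\sqrt{n/\log n}$ of them. The logarithm comes from beliefs close to simple fractions, where all other available cutoffs have large denominators. Risk aversion removes it.

**Theorem 4** *Uniformly over $n\ge2$ and $3\le k\le\infty$, $R_2(n,k)\asymp n$. For two prizes, $R_2(n,2)=R_1(n,2)\asymp n^{3/2}$.*

These results concern strict incentives and do not bound their strength. The first order constructions work with any increasing list of prizes. The second order constructions use rapidly shrinking gaps between prizes.

## 4 Implications for Common Methods

### 4.1 Deterministic Payoffs and a Single Coin

For $r=1$, Lemma 1 leaves $1/2$ as the only possible cutoff, in agreement with Lambert's Theorem 3. For $r=2$, the following structure is first order incentive compatible. Each entry lists the payoffs for heads and tails.

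| Report | If $E$ | If $E^c$ |
|---|---|---|
| $p\le1/3$ | $0,\ 0$ | $1,\ 2$ |
| $1/3<p\le1/2$ | $1,\ 1$ | $0,\ 2$ |
| $p>1/2$ | $1,\ 2$ | $0,\ 1$ |

Its schedule is $\nu(1/3)=(1,0)$, $\nu(1/2)=(0,1)$. By (1), three cells is the first order maximum for a coin. Two prizes give only two cells, by inequality (2) below.

### 4.2 Binary Payoffs

With two fixed prizes there is one gate, so nonnegative and lexicographic schedules coincide. Adding the two demands gives
$$\sum_{c\in C}q(c)\le2r.\tag{2}$$
Theorems 2 and 4 show that the best such structures have order $r^{2/3}$ cells and need order $n^{3/2}$ faces for accuracy $1/n$.

Evenly spaced grids cost more. Suppose $n$ is prime and the cutoffs are $1/n,\dots,(n-1)/n$. With two prizes, (2) requires $r\ge n(n-1)/2$. With any number of prizes and first order incentive compatibility, (1) requires $r^2\ge(n^3-n)/6$. The die of order $n\sqrt{\log n}$ in Theorem 3 is obtained by using both additional prizes and uneven cells.

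## Appendix

### Proof of Lemma 1

Let $\psi(y)=-(x-y)^+$ for some $x$. By second order incentive compatibility, $p\mapsto\int\psi\,dG_p^p$ is a maximum of affine functions. It is therefore locally absolutely continuous on $(0,1)$, with derivative almost everywhere equal to
$$\int\psi\,dF(\cdot\mid p,E)-\int\psi\,dF(\cdot\mid p,E^c).$$
By linearity, this last statement also holds for the tent function $\psi(y)=(1-|y-z|/h)^+$, a linear combination of three such functions. For the tent function the derivative lies in $[-1,1]$, so $p\mapsto\int\psi\,dG_p^p$ is 1-Lipschitz. Letting $h\to0$ shows that the mass of $G_p^p$ at $z$ is continuous in $p\in(0,1)$.

This mass equals $(p\mu+(1-p)\lambda)/r$, where $\mu,\lambda\in\{0,\dots,r\}$ count the faces paying $z$ in the two states after report $p$. Two distinct affine functions of this form can meet in $(0,1)$ only at a rational $c$ with $a(c),b(c)\le r$. Between consecutive such rationals, continuity forces $(\mu,\lambda)$ to be constant. This holds for every $z$. ∎

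### Proof of Lemma 2

Take an incentive compatible structure, and let $z_0<\dots<z_m$ be the prizes used on its cells. Let $\mu_j(p)$ and $\lambda_j(p)$ count the red and blue counters on $z_j$. By the continuity just proved, the jump $(x,y)$ of $\sum_{i\ge j}(\mu_i,\lambda_i)$ at a cutoff $c$ satisfies $b(c)x+a(c)y=0$. It is thus $\nu_j(c)(a(c),-b(c))$ for an integer $\nu_j(c)$. On the cells,
$$\mu_j=\mu_j(0+)+X_j-X_{j+1},\qquad\lambda_j=\lambda_j(0+)-Y_j+Y_{j+1}.\tag{3}$$
The counts are nonnegative, so both demands are at most $r$.

Conversely, if a schedule has both demands at most $r$, initial counts can be chosen so that (3) defines an $r$-sided structure with the same cutoffs. Reports equal to a cutoff, to $0$ or to $1$ are assigned to an adjacent cell.

It remains to examine incentives. For an agent with belief $p$, moving the report from the cell just left of $c$ to the cell just right of it lowers the compound distribution function on $[z_{j-1},z_j)$ by
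$$\nu_j(c)\,q(c)\,(p-c)/r.$$
Taking $p$ just right of $c$ shows that first order incentive compatibility requires $\nu_j(c)\ge0$ for all $j$. Likewise, second order incentive compatibility requires
$$\sum_{i\le j}\nu_i(c)(z_i-z_{i-1})\ge0\qquad\text{for all }j.\tag{4}$$
Summing over the cutoffs between the belief and the report shows that these conditions are also sufficient. The dominance is strict when the belief and the report lie in different cells.

Condition (4) implies that the schedule is lexicographic. Conversely, a lexicographic schedule satisfies (4) with $z_j-z_{j-1}=(1+\max_{i,c}|\nu_i(c)|)^{-j}$. ∎

### Proof of Theorem 1

**The upper bound.** Define the antisymmetric form $\langle\mu,\lambda\rangle=\sum_{i,j}\mu_i\lambda_j\operatorname{sgn}(i-j)$. On each cell, its value at the counts of red and blue counters lies in $[-r^2,r^2]$.

At a cutoff, $(\mu,\lambda)$ becomes $(\mu+a\xi,\lambda-b\xi)$, where $\xi_i=\nu_i-\nu_{i+1}$ and $\nu_0=\nu_{m+1}=0$. With $w=a\lambda+b\mu\ge0$, the form increases by
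$$\langle\xi,w\rangle=\sum_{j=1}^m\nu_j(w_{j-1}+w_j).$$
Let $j$ and $j'$ be the first and last gates with a positive entry. The new counts are nonnegative, so $\mu_{j-1}\ge a$ and $\lambda_{j'}\ge b$. The increase is therefore at least $w_{j-1}+w_{j'}\ge2ab$. Summing over the cutoffs proves (1).

For the rest of the proof, let
$$\zeta=\frac6{\pi^2},\qquad T=\frac{\pi r}{\sqrt{3\log r}}.$$
By a classical estimate, the number of coprime pairs of positive integers with $ab\le x$ is $\zeta x\log x+O(x)$. Since $1\le(1-ab/T)^++ab/T$, inequality (1) gives
$$|C|\le\sum_{\gcd(a,b)=1}\Big(1-\frac{ab}T\Big)^++\frac{r^2}T=\frac\zeta2T\log T+O(T)+\frac{r^2}T.$$
The right side is $(2\sqrt3/\pi+o(1))\,r\sqrt{\log r}$.

**The lower bound.** Let $\ell=\lceil\log r\rceil$ and fix a small $\eta>0$. Throughout, $r$ is sufficiently large in terms of $\eta$. Constants in $O(\eta)$ are absolute, while other implied constants may depend on $\eta$. Write $x\approx y$ for $x=(1+O(\eta))y$. The following lemma supplies half of the cutoffs.

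**Lemma 3** *Let $\rho\in\{1/2,1\}$. There is a nonnegative schedule with $O(r^{1-\eta})$ gates, red demand at most $(1+O(\eta))\rho r$, and blue demand at most $(1+O(\eta))r/(2\rho)$. It has at least $(1-O(\eta))\frac{\sqrt3}\pi r\sqrt{\log r}$ cutoffs, all smaller than $1/(\ell+1)$.*

*Proof.* Call $s=(1-p)/p$ the *time*. It decreases as the schedule proceeds. A gate *fires with weight $w$ at time $s$* if it sends $ws$ red counters up and $w$ blue counters down. This is an admissible move whenever $w$ and $ws$ are nonnegative integers. Simultaneous firings add.

Regard $X_j$ and $Y_j$ as functions of $s$. Then $Y_j(s)$ is the total weight fired at times greater than $s$, and
$$X_j(s)=sY_j(s)+\int_s^\infty Y_j.\tag{5}$$
Call $Y_j-Y_{j+1}$ the *lead* of gate $j$.

*Step 1: Bands.* For an integer $B$, set
$$\Delta=\lfloor B^{1/3}\rfloor,\qquad H=\lfloor\eta B/\Delta\rfloor,\qquad B'=B+H\Delta.$$
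The *band* $(B,B']$ consists of $H$ *groups* of $\Delta$ consecutive integers. Start with $B=\lceil r^\eta\rceil$ and form successive bands, replacing $B$ by $B'$, as long as $B\le r^{1/2-\eta}$. There are $O(\log r)$ bands. Since $H\Delta/B\approx\log(B'/B)$,
$$\sum_{\text{bands}}\frac{H\Delta}B\approx\frac12\log r.\tag{6}$$
For each band, set
$$J=\lfloor B^{1/3-\eta}\rfloor,\qquad\beta=J\Delta,\qquad K=\lfloor(1-\eta)\zeta B/J^2\rfloor,$$
$$W=JB'+\beta+1+3\beta K,\qquad s_0=\lfloor T/B^2\rfloor,\qquad d=\Big\lceil\frac{W\beta s_0^2}{2\rho r}\Big\rceil.$$
Then $\beta=o(B)$, $J=o(K)$ and $W\approx JB$. Moreover, $W\beta s_0^2/r$ has order $rB^{-2-2\eta}/\log r$, and $HWs_0=O(TB^{-\eta})$. Hence
$$s_0\ge r^\eta,\qquad d\ge r^\eta,\qquad HWs_0=O(r^{1-\eta^2}).\tag{7}$$

A *slot* is an open interval of time between consecutive positive multiples of $1/\beta$. By Möbius inversion, it contains $\varphi(b)/\beta+O(\tau(b))$ reduced fractions with denominator $b$, where $\varphi$ is Euler's function and $\tau$ counts divisors. Recall that $\sum_{b\le x}\varphi(b)/b=\zeta x+O(\log x)$ and $\tau(b)=O(b^{1/4})$. For each slot and each group, the number of reduced fractions in the slot with denominator in the group is therefore at least
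$$\frac B\beta\big(\zeta\Delta-O(\log B)\big)-O(\Delta B^{1/4})=(1-o(1))\frac{\zeta B}J\ge JK.$$

*Step 2: Crossing a box.* A *box* is a row of $K$ consecutive gates, numbered $1,\dots,K$. Given a slot and a group with largest element $b^*$, a *crossing* of the box consists of the following firings.

1. When the slot opens, gate $j$ fires with weight $3\beta(K-j)$.
2. Take $JK$ of the fractions just counted, and deal them in order of occurrence to gates $1,\dots,K,1,\dots,K,\dots$. A gate that receives $a/b$ fires with weight $b$ at time $a/b$. The weights dealt to gate $j$ sum to $Jb^*-e_j$, where $0\le e_j<\beta$.
3. Gate $j$ fires once with weight $w_j=\beta+1+e_j$, at a time in the slot that is a multiple of $1/w_j$. Such a time exists because $w_j>\beta$.
4. When the slot closes, gate $j$ fires with weight $3\beta j+J(B'-b^*)$.

The weights in items 1 and 4 are multiples of $\beta$, so all the firings are admissible. Every gate fires total weight exactly $W$.

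For $j<K$, the crossing contributes nothing to the lead of gate $j$ before it starts or after it ends. In between, item 1 contributes $3\beta$, item 2 contributes between $-\beta$ and $B'+\beta$, and item 3 contributes between $-2\beta$ and $2\beta$. The total contribution always lies in $[0,B'+6\beta]$.

*Step 3: The schedule.* Give each band a row of $Hd$ boxes. Place the bands one above another, in increasing order of $B$. Within a band, let $s_i=s_0-id/\beta$. For each $i\ge0$ with $s_{i+H}>\ell$, *batch* $i$ starts at time $s_i$ and crosses the boxes from lowest to highest, in consecutive slots, using group $i\bmod H$. It ends at time $s_{i+H}$. All firings thus occur at times greater than $\ell$, that is, at cutoffs below $1/(\ell+1)$.

Batches that use the same group use different slots, and different bands use different denominators. The fractions dealt in item 2 are therefore all distinct. By (7), $\ell=o(s_0)$ and $H=o(\beta s_0/d)$, so the number of batches in a band is $\approx\beta s_0/d$. The number of fractions dealt in the band is
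$$\approx\frac{\beta s_0}d\cdot Hd\cdot JK\approx\zeta T\,\frac{H\Delta}B.$$
By (6), the total is $\approx\frac\zeta2T\log r=\frac{\sqrt3}\pi r\sqrt{\log r}$.

*Step 4: Blue demand.* Inside a box, all leads lie in $[0,B'+6\beta]$ by Step 2. At the boundary between two boxes of a band, a batch contributes a lead in $[0,W]$, and only during two slots. As $d\ge2$, the contributions of different batches do not overlap. The leads inside a band are thus nonnegative, and their maxima sum to at most
$$Hd\big(K(B'+6\beta)+W\big)\approx HdKB\approx\frac{\zeta T^2}{2\rho r}\cdot\frac{H\Delta}B.$$
By (6), the sum over bands is $\approx r/(2\rho)$. Since $B\ge r^\eta$, this also bounds the number of gates, $\sum HdK$, by $O(r^{1-\eta})$.

Counting the batches that have started and those that have ended gives, for every gate $j$ of the band,
$$\Big|Y_j(s)-\frac{W\beta}d(s_0-s)\Big|\le HW\qquad(\ell\le s\le s_0).\tag{8}$$
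In particular, $Y_j\le2\rho r/s_0+HW=O(r^{1-\eta^2})$ at all times. The leads of the last gates of the $O(\log r)$ bands therefore add only $o(r)$ to the blue demand.

*Step 5: Red demand.* Inside a band, (5) and the nonnegativity of the leads give $X_{j+1}\le X_j$. By (5), (7) and (8), every gate of the band satisfies
$$X_j(s)=\rho r\,\big(1-s^2/s_0^2\big)^++O(r^{1-\eta^2})\qquad(s\ge\ell).$$
Since $s_0$ weakly decreases from one band to the next, each boundary between bands adds $O(r^{1-\eta^2})$ to the red demand. The bottom prize adds $\max X_1\le\rho r+o(r)$, and the top prize adds nothing. ∎

We return to the theorem. Replacing $\nu(c)$ by $\nu(1-c)$ reverses the motion of the counters and exchanges their colors, so it exchanges the two demands. Let the *lower* schedule be that of Lemma 3 with $\rho=1$. Let the *upper* schedule be the reflection of the one with $\rho=1/2$, with its prizes placed above those of the lower schedule. Each needs at most $M=(1+O(\eta))r$ red counters and $(1/2+O(\eta))r$ blue counters. Together they have $P=O(r^{1-\eta})$ prizes.

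The two schedules can share their red counters. Start with $M+\ell P$ red counters on the lower prizes, and give each schedule its own blue counters. On every upper prize that initially needs $\mu$ red counters, put $\lceil\mu/\ell\rceil$ extra blue counters instead.

At $c=1/(\ell+1)$, the lower schedule has ended and the upper one has not begun. Divide the red counters on each lower prize into packets of $\ell$, ignoring remainders. The surplus of $\ell P$ ensures that there are at least as many packets as extra blue counters. Exchange each extra blue counter for a packet. Since $a(c)=\ell$ and $b(c)=1$, an exchange adds $1$ to $\nu_j(c)$ at every intervening gate. The upper schedule can now run.

The combined schedule is nonnegative, has both demands at most $(1+O(\eta))r$, and has at least $(1-O(\eta))\frac{2\sqrt3}\pi r\sqrt{\log r}$ cutoffs. Reduce $r$ by a factor $1-O(\eta)$, apply Lemma 2, and let $\eta\to0$. ∎

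### Proof of Theorem 2

This proof and the next two use three elementary facts and two lemmas.

First, at most $t/2$ fractions in $(0,1)$ have denominator at most $\sqrt t$. Hence every finite set $C$ of fractions in $(0,1)$ satisfies
$$\sum_{c\in C}q(c)\ge\tfrac12|C|^{3/2}.\tag{9}$$

Second, up to a constant, $D_j$ is the number of red counters above gate $j$ minus the number of blue ones. In an $r$-sided structure, therefore,
$$\max D_j-\min D_j\le2r.\tag{10}$$

Third, summation by parts gives $Y_j(p)=pD_j(p)-\int_0^pD_j$ and $X_j(p)=(1-p)D_j(p)+\int_0^pD_j$. With $\|\cdot\|$ the supremum norm, both demands of any schedule are consequently at most
$$2\sum_{j=0}^m\|D_j-D_{j+1}\|\le4\sum_{j=1}^m\|D_j\|.\tag{11}$$

Call the intervals $((i-1)/n,i/n)$, $1\le i\le n$, the *$n$-intervals*. The *height* of such an interval is the least denominator of a fraction in it, which is at most $2n$. Let $U_v(\sigma)$ be the closed interval with center $v$ and radius $2/(q(v)\sigma)$. The next lemma is a standard Farey argument.

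**Lemma 4** *Let $\sigma\ge1$ and $u=n/\sigma$. Every $n$-interval of height greater than $\sigma$ lies in $U_v(\sigma)$ for some fraction $v\in[0,1]$ with $q(v)\le2u$. There are at most $8u^2$ such $n$-intervals. The number that meet a given interval of length $\delta$ is $\lesssim\delta u^2+u\log(2+u)$.*

*Proof.* Such an interval lies between neighbors $v,v'$ in the Farey sequence of order $\lfloor\sigma\rfloor$, labeled so that $q(v)\le q(v')$. Neighbors satisfy $q(v)+q(v')>\sigma$ and $|v-v'|=1/(q(v)q(v'))$. Thus $1/n\le|v-v'|\le2/(q(v)\sigma)$, which proves the first claim.

Each $U_v(\sigma)$ contains at most $4u/q(v)$ of the $n$-intervals, and at most $2u$ if $v\in\{0,1\}$. Each denominator $q\le2u$ therefore accounts for at most $4u$ of them, which proves the second claim. At most $q\delta+5$ of the sets $U_v(\sigma)$ with $q(v)=q$ meet a given interval of length $\delta$. Summing $(q\delta+5)4u/q$ over $q\le2u$ proves the third. ∎

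**Lemma 5** *Let $Q_1,\dots,Q_m$ be finite sets of fractions in $(0,1)$, and let $Q_0=\emptyset$. There is a lexicographic schedule with $m$ gates and cutoffs $\bigcup_jQ_j$ such that*
$$\|D_j\|\le\max_{c\in Q_{j-1}}q(c)+\max_I\sum_{c\in Q_j\cap I}q(c).$$
*Here $I$ ranges over the components of $(0,1)\setminus Q_{j-1}$, and an empty maximum is zero.*

*Proof.* Proceed from left to right. At $c\in Q_{j-1}$, choose the integer $\nu_j(c)$ that brings $D_j$ into $[0,q(c))$. At $c\in Q_j\setminus Q_{j-1}$, put $\nu_j(c)=1$. Elsewhere put $\nu_j(c)=0$. The bound follows. If $j$ is the first index with $c\in Q_j$, then the first nonzero entry of $\nu(c)$ is $\nu_j(c)=1$. ∎

Let $\alpha_j=2-2(2/3)^j$, so that $\alpha_0=0$ and $\alpha_j=\frac23(1+\alpha_{j-1})$. It suffices to treat finite $k$, since $N_2(r,\infty)=\sup_kN_2(r,k)$.

**The upper bound.** Let $n_j-1$ be the number of cutoffs whose first nonzero entry is at one of the gates $1,\dots,j$. These cutoffs divide $(0,1)$ into $n_j$ intervals, and $n_0=1$. On each of the $n_{j-1}$ intervals of the previous division, $\nu_j\ge0$. By (10), the cutoffs whose first nonzero entry is at gate $j$ have denominators summing to at most $2rn_{j-1}$. Lemma 1 gives $n_{j-1}\le2r^2$, so (9) yields
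$$n_j\le n_{j-1}+(4rn_{j-1})^{2/3}\le4(rn_{j-1})^{2/3}.$$
By induction, $n_j\le64r^{\alpha_j}$.

**The lower bound.** Let $m=k-1$, let $\gamma\in(0,1)$ be a small absolute constant, and put $t_j=\gamma16^{j-m}r^{\alpha_j}$. This sequence increases, $t_0<1$, and
$$t_j^{3/2}/t_{j-1}=16\sqrt\gamma\,4^{j-m}r.$$
If $t_m<1$, a single cell proves the claim. Otherwise let $i$ be the first index with $t_i\ge1$. Now let $n_j$ denote the largest power of two not exceeding $\max(t_j,1)$. For $j\ge i$, put
$$\sigma_j=8\cdot2^{m-j}\sqrt{n_j},\qquad w_j=\frac{\sigma_jn_j}{n_{j-1}}\le256\sqrt\gamma\,2^{j-m}r.$$

Call an $n_j$-interval *good at level $j$* if its height is at most $\sigma_j$ and, when $j>i$, it lies in an interval that is good at level $j-1$. By Lemma 4, the $n_j$-intervals of height greater than $\sigma_j$ have total length at most $4^{j-m}/8$. These lengths sum to at most $1/6$, so at least $5n_m/6$ intervals are good at level $m$.

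For $j\ge i$, let $Q_j$ consist of one fraction of least denominator from each interval that is good at level $j$. For $j<i$, let $Q_j=\emptyset$ and $w_j=0$. For $j>i$, a component of $(0,1)\setminus Q_{j-1}$ meets at most two intervals that are good at level $j-1$. It therefore contains at most $2n_j/n_{j-1}$ points of $Q_j$. The same count holds for $j=i$, since $n_{i-1}=1$.

Lemma 5 gives a lexicographic schedule with $\|D_j\|\le w_{j-1}+2w_j$. By (11), its demands are $\lesssim\sqrt\gamma\,r$, and hence at most $r$ for a suitable $\gamma$. It has at least $\frac56n_m\ge\frac5{12}\gamma r^{\alpha_m}$ cutoffs. ∎

### Proof of Theorem 3

**The lower bound.** Suppose all cells have length at most $1/n$. There are at least $n-1$ cutoffs, and each raises some nondecreasing $D_j$ by at least its denominator. By (9) and (10), $\frac12(n-1)^{3/2}\le2r(k-1)$.

For the second term we may assume that $n$ is large. For each fraction $v\in[1/3,2/3]$ with $q(v)\le\sqrt n/2$, choose a cutoff $c_v\in(v,v+1/n]$. These $v$ are at least $4/n$ apart, so the $c_v$ are distinct. From $1/(q(v)q(c_v))\le c_v-v\le1/n$ we get $q(c_v)\ge n/q(v)$. Then (1) gives
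$$r^2\ge\sum_vc_v(1-c_v)\,q(c_v)^2\gtrsim n^2\sum_v\frac1{q(v)^2}\gtrsim n^2\log n.$$
The last step uses that $[1/3,2/3]$ contains $\varphi(q)/3+O(\tau(q))$ reduced fractions with denominator $q$.

**The upper bound.** We may take $k$ finite. Let $C^*$ consist of one fraction of least denominator from each $n$-interval. A structure whose cutoffs include $C^*$ has cells of length at most $2/n$. Put
$$L=\lceil\log_2n\rceil+1,\qquad\theta=\frac{2n^{3/2}}{k-1}+n\sqrt L.$$
It suffices to find a nonnegative schedule with at most $k-1$ gates and demands $\lesssim\theta$ whose cutoffs include $C^*$, and then to replace $n$ by $2n$.

*Step 1: Allocating gates.* For $i\ge0$, let $\sigma_i=2^i\sqrt n$ and $u_i=n/\sigma_i$. Divide $C^*$ into the class $C_0$, where $q(c)\le\sigma_0$, and the classes $C_i$, $i\ge1$, where $\sigma_{i-1}<q(c)\le\sigma_i$. For every interval $I$ of length $\delta$,
$$|C_i|\lesssim u_i^2,\qquad|C_i\cap I|\lesssim\delta u_i^2+u_i\log(2+u_i).\tag{12}$$
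This is immediate for $i=0$ and follows from Lemma 4 otherwise.

Call class $i$ *heavy* if $nu_i\ge\theta$. Heavy classes have $u_i\ge1$, so there are at most $L$ of them. Assign all other classes to one gate, with entry $1$ at each of their points. By (12), this gate has $\|D_j\|\lesssim\sum_{nu_i<\theta}nu_i\le2\theta$.

Give each heavy class $K_i=\lfloor nu_i/\theta\rfloor$ consecutive gates. Since $\sum K_i<2n^{3/2}/\theta\le k-1$, at most $k-1$ gates are used in all. Go through $C_i$ from left to right, giving each point, with entry $1$, to a gate of the class whose $D_j$ is currently smallest. The functions $D_j$ of the class then always differ by at most $\sigma_i$.

Let $\bar D_i$ be their average. By (12), there is an absolute constant $A$ such that $\bar D_i$ increases by at most $A\theta\delta+\varepsilon_i$ over any interval of length $\delta$, where
$$\varepsilon_i=A\theta\,\frac{\log(2+u_i)}{u_i},\qquad\sum_{i\text{ heavy}}\varepsilon_i\lesssim\theta.$$

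*Step 2: Keeping the classes in step.* Put $f_i(p)=A\theta p-\bar D_i(p)$ and $f_i^*(p)=\sup_{0\le p'\le p}f_i(p')$. The function $f_i^*$ starts at zero, is nondecreasing and $A\theta$-Lipschitz, and satisfies $f_i\le f_i^*\le f_i+\varepsilon_i$.

Add to every $D_j$ of class $i$ the function equal to $L\lfloor f_i^*(t/L)/L\rfloor$ on $(t/L,(t+1)/L]$, for $t=0,\dots,L-1$. Its jump at $t/L$ is a nonnegative multiple of $L$, and hence of $q(t/L)$. The result is still a nonnegative schedule, and every gate of the class now satisfies
$$|D_j(p)-A\theta p|\le\sigma_i+\varepsilon_i+A\theta/L+L.\tag{13}$$

*Step 3: The demands.* We bound the first sum in (11). Adjacent gates within a heavy class contribute at most $K_i\sigma_i\le n^2/\theta\le\theta/L$ per class. By (13), the boundaries between heavy classes contribute a total $\lesssim n+\theta+L^2\lesssim\theta$. The two ends and the gate for the remaining classes contribute $\lesssim\theta$. Both demands are therefore $\lesssim\theta$. ∎

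### Proof of Theorem 4

The case $k=2$ follows from Lemma 2 and Theorem 3. By Lemma 1, every cutoff is at least $1/(r+1)$, so $R_2(n,k)\ge n-1$ for every $k$. It remains to find a lexicographic schedule with two gates, demands $\lesssim n$, and the cutoffs $C^*$ of the previous proof.

Divide $C^*$ from left to right into *blocks*, closing a block as soon as its denominators sum to at least $n$. Each block has sum less than $3n$, and any leftover points have sum less than $n$. By (12), the denominators in $C^*$ sum to $\lesssim n^{3/2}$, so there are $\lesssim\sqrt n$ blocks.

Let $Q_1$ consist of one point of least denominator from each block, and let $Q_2=C^*$. Lemma 5 gives $\|D_2\|\le8n$ and $\|D_1\|\le\sum_{c\in Q_1}q(c)$. By (11), it suffices to show that this last sum is $\lesssim n$. The points with $q(c)\le4\sqrt n$ contribute $\lesssim n$.

Fix $\sigma\in[4\sqrt n,2n]$ and put $M=\log_2(4n/\sigma)$. We bound the number of blocks whose denominators all exceed $\sigma$. The sets $U_v(\sigma)$ with $q(v)\le2n/\sigma$ are disjoint, because the radii of two of them sum to at most
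$$\frac{8n}{\sigma^2q(v)q(v')}<\frac1{q(v)q(v')}\le|v-v'|.$$
The closures of the $n$-intervals of a block form a connected set. By Lemma 4, a block whose denominators all exceed $\sigma$ therefore lies, with its $n$-intervals, in a single $U_v(\sigma)$.

Let $\sigma'\ge\sigma$. By Lemma 4 and disjointness, the $n$-intervals in $U_v(\sigma)$ of height greater than $\sigma'$ lie in $U_v(\sigma')$. There are at most $4n/(q(v)\sigma')$ of them, so the heights in $(\sigma',2\sigma']$ sum to at most $8n/q(v)$. Taking $\sigma'=\sigma,2\sigma,4\sigma,\dots$ below $2n$ shows that the heights greater than $\sigma$ in $U_v(\sigma)$ sum to at most $8nM/q(v)$.

Thus $U_v(\sigma)$ contains at most $8M/q(v)$ of the blocks in question, and none if $q(v)>8M$. Summing over $v$ gives $\lesssim M^2$ blocks. The points of $Q_1$ with denominator in $(\sigma,2\sigma]$ therefore contribute $\lesssim\sigma\log_2^2(4n/\sigma)$. The sum of these bounds over $\sigma=4\sqrt n,8\sqrt n,\dots$ up to $2n$ is $\lesssim n$. ∎
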